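\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\it Definition}
\newtheorem{example}{\bf Example}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Distributed Capacity of A Multiple Access Channel\\ Beyond I.I.D. Random Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed communication, users select their codes without coordination, and the receiver must decode a desired user or report collision. Tang, Heydaryan and Luo characterized the capacity of this model for i.i.d. random codebooks. We extend their theorem, for memoryless channels with finite alphabets, to arbitrary codes that have a limiting rate and input distribution. Two thresholds $r^-\le r\le r^+$ are attached to a code of rate $r$, using single user channels only. With independent random interleavers and a random check of sublinear length, achievability holds with $r^+$ in place of $r$. A strong converse holds with $r^-$ in place of $r$, provided that the desired user has $r^->0$. Neither threshold can be improved. We also give a strong converse for jointly designed codes without interleavers whose empirical inputs are asymptotically independent. Their gain over the distributed capacity on one channel is at most the total rate margin they need in order to be decodable on all channels, provided that rate plus margin is below each user's input entropy.
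\end{abstract}

\section{Introduction}
A transmitter in a packet network usually selects its code without knowing the channel or the selections of other transmitters. Its codes were designed for a point-to-point link, and the rest of its encoder often consists of little more than a check sequence and an interleaver. Capacity theorems for such networks, on the other hand, usually assume that every code symbol is drawn independently. This assumption matters in both directions. Codes that are optimal on a single link can fail when they are used together, and a structured interferer can permit rates that a random interferer would not.

Distributed channel coding was developed in \cite{Luo12}\cite{Wang12}\cite{Luo15}. Tang, Heydaryan and Luo \cite[Theorem 2]{Tang18} identified a region $\bv{C}_{d1}$ as the maximum region, up to closure, in which user $1$ can be decoded when all codebooks are i.i.d. Optimal regions for random ensembles with known rates were found in \cite{Motahari11}\cite{Baccelli11}\cite{Bandemer15}. Error exponents for constant composition constructions were given in \cite{Farkas15}\cite{Huleihel17}. Less is known about codes that are specified only by their single user performance. The closest converse we know is that of Bennatan, Shamai and Calderbank \cite{Bennatan14}: on two-user binary-input Gaussian interference channels, optimal point-to-point codes cannot improve on decoding the interference or treating it as noise. On the achievability side, interleave-division multiple access \cite{Ping06} was analyzed in \cite{Wang19} for Gaussian channels, with codes matched to the multiuser detector. Abdelhadi et al. \cite{Abdelhadi25} showed that two Reed--Muller codes face an additional rate constraint on a class of multiple access channels, and mentioned permuting one code as a possible remedy. Zhu, Lim and Gastpar \cite{Zhu19} showed that codes which are good for computing a sum can thereby be bad for multiple access.

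In this paper, we remove the i.i.d. assumption from the capacity theorem of \cite{Tang18} in two ways. Alphabets are finite, and each code is required to have a limiting rate and input distribution. First, we consider independently interleaved codes, linear or not, used with a sublinear check. We prove achievability and a strong converse in terms of two single user thresholds, the converse requiring a positive lower threshold for user $1$ (Theorem \ref{Main}). Both thresholds are optimal (Theorem \ref{Sharp}). For rates strictly between zero and the input entropy, this identifies exactly the interleaved codes for which the capacity theorem holds on all channels (Corollary \ref{Exact}). Second, we consider jointly designed codes, which may be deterministic. Under the restrictions stated in the abstract, we bound their gain over $\bv{C}_{d1}$ on one channel by their loss on other channels, with an optimal constant (Theorem \ref{Joint}). The first result rests on a finite length inequality that compares a multiple access channel with separate single user channels (Theorem \ref{Decouple}). We make no claim about decoding complexity.

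\section{Single User Decoding with Interleaved Codes}
\label{SecMain}
There are $K$ users with finite input alphabets $\mathcal{X}_1,\dots,\mathcal{X}_K$. The channel $W(y|\bv{x})$ is known at the receiver. Every channel in this paper is memoryless and has a finite output alphabet. Logarithms are natural. The codeword length $N$ ranges over a fixed infinite set of integers. For a user subset $S$, we write $\bar S$ for its complement and $r_S=\sum_{k\in S}r_k$.

A point of the code space is a pair $(\bv{r},\bv{P})$ of a nonnegative rate vector and a vector of input distributions. Single letter quantities are computed under $W\prod_kP_k$. The distributed capacity of \cite{Tang18} is
\begin{equation}
\bv{C}_{d1}=\left\{(\bv{r},\bv{P}) \,\middle|\, \forall S\ni 1,\ \exists \tilde S\subseteq S \text{ with } 1\in\tilde S \text{ and } r_{\tilde S}<I(\bv{X}_{\tilde S};Y|\bv{X}_{\bar S})\right\}.
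\label{Cd1}
\end{equation}
Its closure is denoted by $\cl\bv{C}_{d1}$.

\begin{definition}\label{DefCode}
A code with rate $r$ and input distribution $P$ is a sequence, indexed by $N$, of deterministic or random codebooks $\B$. Each is an $L\times N$ array with entries in the support of $P$. We require that $\frac1N\log L\to r$, and that the type of row $J$ converges to $P$ in probability, where $J$ is uniform and independent of $\B$. The code is \emph{interleaved} if the law of $\B$ is invariant under permutations of the columns.
\end{definition}

Any code becomes interleaved after a uniformly random permutation of its columns, and this does not change its performance on single user channels. The i.i.d. codes of \cite{Tang18} are interleaved.

Let $V$ be a single user channel, and let $I(P,V)$ be its mutual information under input distribution $P$. Let $V^N$ denote its output when row $J$ is sent, and put
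\begin{equation}
\varphi(V)=\liminf_{N\to\infty}\tfrac1N I(J;V^N|\B)\le\min\{r,I(P,V)\}.
\end{equation}

\begin{definition}\label{DefThreshold}
The upper and lower thresholds of a code are
\begin{align}
r^+&=\sup\big(\{r\}\cup\{I(P,V):\varphi(V)<r\}\big),\\
r^-&=\inf\big(\{r\}\cup\{I(P,V):\varphi(V)<I(P,V)\}\big).
\end{align}
The code is \emph{universal} if $r^+=r$.
\end{definition}

Thus the code leaves equivocation $o(N)$ whenever $I(P,V)>r^+$, and it conveys the full mutual information whenever $I(P,V)<r^-$. By Fano's inequality, a code is universal if its error probability vanishes on every $V$ with $I(P,V)>r$.

Messages are assigned to rows by a \emph{labeling}. This is a random injection $\psi:\{1,\dots,L'\}\to\{1,\dots,L\}$ such that each $\psi(w)$ is uniform, and each pair $(\psi(w),\psi(w'))$ with $w\ne w'$ is uniform over the pairs of distinct rows. We call $\log(L/L')$ the \emph{check length}. For example, if $L$ is a prime power, one can use $\psi(w)=aw+b$ over the field of size $L$, with independent uniform $a\neq0$ and $b$. A check of length $o(N)$ does not change the rate.

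Each user has a finite ensemble of interleaved codes. All codebooks and labelings are independent and known at the receiver. Let $\G$ be the set of code vectors $\bv{g}=(g_1,\dots,g_K)$. The users choose $\bv{g}\in\G$ and a message vector $\bv{w}$ arbitrarily, and the receiver is told neither. It outputs a pair $(\hat w_1,\hat g_1)$ or reports collision.

We use the error criterion of \cite[Eq.~(1)]{Tang18}. Fix an operation region $\bv{R}_1\subseteq\G$. For $\bv{g}\in\bv{R}_1$, every output other than $(w_1,g_1)$ is an error. For $\bv{g}\notin\bv{R}_1$, a collision report is also acceptable. Let $P_e^{(N)}(\bv{g})$ be the error probability, averaged over codebooks and labelings and then maximized over $\bv{w}$. A code vector $\bv{g}$ determines three points of the code space, namely $(\bv{r},\bv{P})$, $\bv{g}^+=(\bv{r}^+,\bv{P})$ and $\bv{g}^-=(\bv{r}^-,\bv{P})$.

\begin{theorem}\label{Main}
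Consider any finite ensembles of independent interleaved codes.

(a) There is a sequence $\ell_N^*=o(N)$, depending on the ensembles but not on the channel, with the following property. If all codes of user $1$ have check length at least $\ell_N^*$, then for every channel there are decoders such that $P_e^{(N)}(\bv{g})\to0$ for all $\bv{g}\in\G$, with operation region
\[
\bv{R}_1=\{\bv{g}\in\G:\bv{g}^+\in\bv{C}_{d1}\}.
\]

(b) Let the codes in $\bv{g}$ have check lengths $o(N)$, and let the messages be independent and uniform. If $r_1^->0$ and $\bv{g}^-\notin\cl\bv{C}_{d1}$, then $\Pr\{\hat w_1=w_1\}\to0$ for every sequence of decoders, even if the receiver is told $\bv{g}$.
\end{theorem}

The proof is given in Appendix \ref{ProofMain}. The next theorem shows that neither threshold of any code can be moved toward its rate.

\begin{theorem}\label{Sharp}
Fix an interleaved code with parameters $(r,P)$ and check length $o(N)$.

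(a) If $r\le\rho<r^+$, there is a single user channel with $(\rho,P)\in\bv{C}_{d1}$ on which the error probability of the code does not tend to zero.

(b) If $r^-<\rho\le r$, there are a two-user channel and an i.i.d. code of rate $r_1>0$ for user $1$ with the following property. The point with rates $(r_1,\rho)$ lies outside $\cl\bv{C}_{d1}$, and yet, when user $2$ uses the given code, the optimal probability of decoding $w_1$ correctly does not tend to zero.
\end{theorem}

\begin{corollary}\label{Exact}
Consider interleaved codes with $0<r<H(P)$. Such a code is universal if and only if $r^-=r$. For ensembles of universal codes, with suitable check lengths $o(N)$, the region $\bv{C}_{d1}$ is achievable on every channel, and the strong converse holds outside its closure. For any code that is not universal, each of these two conclusions fails on some channel, with any other user using an i.i.d. code.
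\end{corollary}

Theorem \ref{Sharp} and Corollary \ref{Exact} are proved in Appendix \ref{ProofSharp}.

\begin{example}
An i.i.d. code of any rate has $r^-=r=r^+$ (see Appendix \ref{ProofSharp}). Theorem \ref{Main}(b) therefore strengthens the converse of \cite[Theorem 2]{Tang18} at all points with $r_1>0$. The achievability part of that theorem also follows. Raise the rates of user $1$ by a constant small enough that none of the finitely many code vectors leaves $\bv{C}_{d1}$, and label only the original number of rows. The rows in use form the original i.i.d. codebooks, and the receiver can generate the unused rows and the labelings itself.
\end{example}

\begin{example}\label{ExRM}
Reed--Muller codes whose rates converge to a limit below the capacity of a binary memoryless symmetric channel have vanishing bit error probability on that channel \cite{Reeves24}, and hence equivocation $o(N)$. Scramble such a code by adding one uniformly random binary vector to all rows. Any binary-input channel $V$, with the scrambling bit appended to its output, becomes a symmetric channel of capacity $I(P,V)$, where $P$ is uniform. Scrambled Reed--Muller codes are therefore universal. After interleaving, Corollary \ref{Exact} applies to them on every binary-input multiple access channel.

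These codes also show that neither the interleavers nor the check can be dropped. Let $Y=X_1\oplus X_2$, and let both users scramble the same Reed--Muller code of rate $r\in(0,\frac12\log2)$. This point lies in $\bv{C}_{d1}$. Without interleavers, $L^2e^{-o(N)}$ message pairs share at most $L$ outputs. Since $w_1$ and the output determine $w_2$, decoding of $w_1$ fails. With interleavers but no check, complementing both codewords gives another valid pair with the same output, so the error probability is at least $1/2$.
\end{example}

\section{Interfering User and Group Decoding}
Following \cite{Luo15}\cite{Tang18}, let the channel depend on a choice $g_0$ made by an interfering user from a finite set. The receiver knows the channel for each $g_0$ but not the choice. We include $g_0$ in $\bv{g}$ and evaluate (\ref{Cd1}) on the corresponding channel. For a user subset $S_0$, let $\bv{C}_{dS_0}=\bigcap_{k\in S_0}\bv{C}_{dk}$, where $\bv{C}_{dk}$ is (\ref{Cd1}) with user $k$ in place of user $1$.

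\begin{corollary}\label{Group}
Theorem \ref{Main} holds in the presence of the interfering user. It also holds for decoding all users in $S_0$, with $\bv{C}_{dS_0}$ in place of $\bv{C}_{d1}$, when its conditions on user $1$ are imposed on every user in $S_0$.
\end{corollary}

The proof is given at the end of Appendix \ref{ProofMain}.

\section{Jointly Designed Codes}
Without interleavers, even universal codes can exceed $\bv{C}_{d1}$. Let $Y=X_1\oplus X_2\oplus X_3$, and let users $2$ and $3$ scramble the same Reed--Muller code of rate $0.4$ bit. Their sum lies in a known coset of that code. User $1$ can therefore use any rate below $0.6$ bit, whereas (\ref{Cd1}) stops at $0.2$ bit. We now show that such a gain entails a loss on another channel.

Define
\begin{equation}
f_{\bv{r}}(S)=r_S-I(\bv{X}_S;Y|\bv{X}_{\bar S}),\qquad
\Gamma(\bv{r},\bv{P})=\max_{S\ni1}f_{\bv{r}}(S)-\max_{S\not\ni1}f_{\bv{r}}(S),
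\label{Gamma}
\end{equation}
where the last maximum includes the empty set. By Lemma \ref{LemRegion} below, $\bv{C}_{d1}=\{\Gamma<0\}$. Thus $\Gamma$ is the amount by which $r_1$ exceeds the distributed capacity when the other coordinates are fixed. The region for decoding all users is
\[
\bv{C}_d=\{(\bv{r},\bv{P}): f_{\bv{r}}(S)<0\text{ for all }S\ne\emptyset\}.
\]

In this section, each user has one code in the sense of Definition \ref{DefCode}. The codebooks, jointly denoted by $\B$, may be deterministic or may have any joint law. The messages are the row indices $\bv{J}=(J_1,\dots,J_K)$, which are uniform, mutually independent, and independent of $\B$.

\begin{theorem}\label{Joint}
Let the margins $\kappa_k\ge0$ satisfy $r_k+\kappa_k<H(P_k)$ for all $k$. Assume that

(i) the joint type of the transmitted codewords converges in probability to $\prod_kP_k$;

(ii) $H(\bv{J}|Y^N,\B)=o(N)$ on every channel for which $(\bv{r}+\bv{\kappa},\bv{P})\in\bv{C}_d$.

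\noindent Then, on every channel with
\begin{equation}
\Gamma(\bv{r},\bv{P})>\sum_{k=2}^K\kappa_k,
\label{Gain}
\end{equation}
the probability of decoding $J_1$ correctly tends to zero for every sequence of decoders.

If $\bv{\kappa}=\bv{0}$ and all rates are positive, then (ii) implies (i), and the conclusion holds whenever $(\bv{r},\bv{P})\notin\cl\bv{C}_{d1}$.
\end{theorem}

The proof is given in Appendix \ref{ProofJoint}. By Fano's inequality, (ii) holds if all messages can be decoded reliably on the channels in question. The last statement gives $\bv{C}_{d1}$ a meaning that does not refer to random coding. At rates $0<r_k<H(P_k)$, codes that attain $\bv{C}_d$ on every channel cannot go beyond $\cl\bv{C}_{d1}$ on any channel.

\begin{example}
The right side of (\ref{Gain}) cannot be multiplied by a constant smaller than one. Take two users with uniform binary inputs, $a\in(0,1)$ and $\rho\in(0,\log2)$. User $1$ has an i.i.d. code. User $2$ places an i.i.d. codebook with $\lfloor e^{aN\rho}\rfloor$ rows in $\lfloor aN\rfloor$ columns, fills the other columns with one uniform string common to all rows, and interleaves. Then $r_2=a\rho$ and $r_2^+\le\rho$. Appendix \ref{Prelim} gives (i), and Lemma \ref{LemEdmonds} with Theorem \ref{Decouple} gives (ii) for $\bv{\kappa}=(0,(1-a)\rho)$.

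Let $X_1\oplus X_2$ pass through a binary symmetric channel of capacity $r_2$. Here $\Gamma=r_1$. Using only the columns in which $X_2$ is known, the receiver decodes user $1$ at any rate $r_1<(1-a)r_2=a\kappa_2$. The factor $a$ can be arbitrarily close to one.
\end{example}

\section{Bounds for A Finite Codeword Length}
We return to independent interleaved codebooks $\B=(\B_1,\dots,\B_K)$ with independent uniform row indices, and fix $N\ge3$. Let $D$ be a user subset, and let $\lambda$ be a distribution on the orderings $\sigma$ of $D$. Write $\sigma(k)$ for the set of users that precede $k$ in $\sigma$.

For $k\in D$, define a single user channel $V_k$ as follows. On input $x_k$, draw $\sigma\sim\lambda$ and $\tilde X_j\sim P_j$ for $j\ne k$, all independently. Apply $W$ to these inputs to obtain $\tilde Y$, and output $(\sigma,\tilde{\bv{X}}_{\sigma(k)},\tilde Y)$. Then
\begin{equation}
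I(P_k,V_k)=\sum_\sigma\lambda(\sigma)I(X_k;Y|\bv{X}_{\sigma(k)}).
\label{Split}
\end{equation}

Let $q=\prod_k|\mathcal{X}_k|$. Let $\eta$ be the expected total variation distance between the joint type of the transmitted codewords and $\prod_kP_k$. With $h$ denoting binary entropy, put
\begin{align}
\omega(\tau)&=h(\min\{\tau,\tfrac12\})+\tau\log q,\\
\Delta_N&=\min_{1\le s<N/2}\left[\left(3s+\frac Ns\right)\log q+KN\,\omega\!\left(\eta+\frac12\sqrt{\frac qs}\right)\right],
\end{align}
where $s$ is an integer.

\begin{theorem}\label{Decouple}
For all independent interleaved codebooks, all channels, and all $D$ and $\lambda$,
\begin{equation}
H(\bv{J}_D|Y^N,\B)\le\sum_{k\in D}H(J_k|V_k^N,\B_k)+\Delta_N.
\label{DecoupleEq}
\end{equation}
\end{theorem}

The term $\Delta_N$ does not depend on the channel, and it is $o(N)$ whenever $\eta\to0$. If each codebook is i.i.d. or has constant composition $P_k$, then $\eta=O(N^{-1/2})$, and taking $s$ of order $N^{2/3}$ gives $\Delta_N=O(N^{2/3}\log N)$.

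The rates in (\ref{Split}) are ordinarily reached by time sharing among successive decoders, which requires the users to agree on a schedule and to change codes along it. In (\ref{DecoupleEq}), each user keeps one code, and $\lambda$ appears only in the analysis.

The next theorem converts equivocation into an error bound for the distributed model of Section \ref{SecMain}.

\begin{theorem}\label{Finite}
If every code of user $1$ has check length at least $\ell>0$, there is a decoder such that, for every operation region $\bv{R}_1$ and every $\bv{g}\in\G$,
\begin{equation}
P_e^{(N)}(\bv{g})\le|\G|e^{-\ell/2}+\frac2\ell\,H_{\bv{g}}(J_1|Y^N,\B)\,\mathbf{1}\{\bv{g}\in\bv{R}_1\}.
\label{FiniteEq}
\end{equation}
Here $H_{\bv{g}}$ is computed with the codebooks of $\bv{g}$ and independent uniform row indices.
\end{theorem}

Theorems \ref{Decouple} and \ref{Finite} are proved in Appendices \ref{ProofDecouple} and \ref{ProofFinite}, without using the earlier theorems. The first proof borrows the pinning technique of \cite{Montanari08}\cite{Coja18}, and the idea of replacing observations one at a time from interpolation arguments such as \cite{Coja18}\cite{Barbier19}. The second uses the known device of resolving a list by a random check \cite{Langberg04}.

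\appendix

\subsection{Preliminaries}
\label{Prelim}
We write $p(A|B)$ for the true conditional probability evaluated at the realized values, and $o_P(N)$ for a random term whose ratio to $N$ tends to zero in probability. For any conditional distribution $Q$, any $u,\epsilon>0$ and any estimate $\hat A$ based on $B$, direct summation gives
\begin{align}
\Pr\{p(A|B)<e^{-u}Q(A|B)\}&\le e^{-u},\label{Change}\\
\Pr\{\hat A=A\}&\le\Pr\{p(A|B)>\epsilon\}+\epsilon.\label{Guess}
\end{align}

If the laws of $(A,B)$ and $(A',B')$ are within total variation $\tau$, and $A,A'$ take values in a set of size at most $q$, then
\begin{equation}
|H(A|B)-H(A'|B')|\le\omega(\tau).
\label{Cont}
\end{equation}
To see this, couple the pairs optimally and let $\xi$ indicate that they differ. Then $H(A|B)\le H(\xi)+H(A|B,\xi)\le H(\xi)+\tau\log q+H(A'|B',\xi)$, and the roles of the pairs can be exchanged.

For independent interleaved codes, $\eta\to0$. Indeed, given the type of a codeword, its symbols at two distinct times are a sample without replacement. The input vectors at two distinct times therefore converge in law to two independent samples from $\prod_kP_k$. Each entry of the joint type then converges in mean square. For i.i.d. or constant composition codebooks, the mean square error is $O(1/N)$.

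Whenever $\eta\to0$, the joint type of the inputs and the outputs of a fixed channel converges in probability to the single letter law, and it is supported within the support of that law. Time averages of functions that are finite on this support therefore converge in probability and in mean. We refer to this as the law of large numbers.

For disjoint $A$ and $T$, the chain rule gives
\begin{equation}
f_{\bv{r}}(A\cup T)-f_{\bv{r}}(A)=r_T-I(\bv{X}_T;Y|\bv{X}_{\overline{A\cup T}}).
\label{Increment}
\end{equation}
Since the inputs are independent, the right side is nondecreasing in $A$. Thus $f_{\bv{r}}$ is supermodular. Its maximizers are closed under union and intersection, so there are a largest and a smallest one.

\begin{lemma}\label{LemRegion}
We have $\bv{C}_{d1}=\{\Gamma<0\}$. A point with $r_1>0$ lies outside $\cl\bv{C}_{d1}$ if and only if $\Gamma>0$.
\end{lemma}

\begin{IEEEproof}
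Write $f=f_{\bv{r}}$. By (\ref{Increment}), condition (\ref{Cd1}) says that each $S\ni1$ has a subset $T\not\ni1$ with $f(T)>f(S)$. This implies $\Gamma<0$. Conversely, let $\Gamma<0$ and let $A$ be a maximizer, so that $1\notin A$. For $S\ni1$,
\[
f(S\cap A)\ge f(S)+f(A)-f(S\cup A)>f(S).
\]
The second claim holds because $\Gamma$ is continuous and has slope one in $r_1$.
\end{IEEEproof}

\begin{lemma}\label{LemEdmonds}
Fix a channel, a user subset $D$ and numbers $\rho_k\ge0$.

(a) If $\rho_T<I(\bv{X}_T;Y|\bv{X}_{D\setminus T})$ for all nonempty $T\subseteq D$, then some $\lambda$ gives $I(P_k,V_k)>\rho_k$ for all $k\in D$.

(b) If $\rho_T>I(\bv{X}_T;Y)$ for all nonempty $T\subseteq D$, then some $\lambda$ gives $I(P_k,V_k)<\rho_k$ for all $k\in D$.
\end{lemma}

\begin{IEEEproof}
We use the following facts about a polymatroid rank function $F$ on $D$ \cite{Edmonds70}\cite{Fujishige05}. Its bases, the vectors $\bv{b}$ with $b_T\le F(T)$ for all $T$ and $b_D=F(D)$, are the convex combinations of the greedy vectors. A vector with $\rho_T\le F(T)$ for all $T$ lies below some base. A vector with $\rho_T\ge F(D)-F(D\setminus T)$ for all $T$ lies above some base.

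Take $F(T)=I(\bv{X}_T;Y|\bv{X}_{D\setminus T})$. The bases are then the vectors (\ref{Split}), and $F(D)-F(D\setminus T)=I(\bv{X}_T;Y)$. Apply the facts after increasing, or respectively decreasing, every $\rho_k$ slightly.
\end{IEEEproof}

Finally, let $\B'$ consist of the labeled rows of $\B$, in message order, and let the check length be $\ell$. For a uniform message $w$ and $J=\psi(w)$,
\begin{equation}
I(J;V^N|\B)-\ell\le I(w;V^N|\B')\le I(J;V^N|\B).
\label{Subcode}
\end{equation}
The left inequality follows from $H(w|V^N,\B')=H(J|V^N,\B,\psi)\le H(J|V^N,\B)$. The right one follows from $I(J;V^N|\B,\psi)\le I(J,\psi;V^N|\B)=I(J;V^N|\B)$. If $\ell=o(N)$, then $\B'$ is a code with the same $r$, $P$, $\varphi$ and thresholds as $\B$, and it is interleaved if $\B$ is.

\subsection{Proof of Theorem \ref{Main} and Corollary \ref{Group}}
\label{ProofMain}

\begin{IEEEproof}[Proof of Theorem \ref{Main}(a)]
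We first choose the check length. For a code and an integer $b$, let $e_{b,N}$ be the supremum of $\frac1NH(J|V^N,\B)$ over the compact set of channels with $b$ output letters and $I(P,V)\ge r^++1/b$. An empty supremum is zero. For each such $V$, the normalized equivocation tends to zero by Definition \ref{DefThreshold}.

These functions of $V$ are equicontinuous. Indeed, replacing $V$ by $V'$ at one time $n$ changes the equivocation by $H(X_n|V'_n,O)-H(X_n|V_n,O)$, where $O$ consists of $\B$ and the other outputs. By (\ref{Cont}), this change is at most $\omega(\tau)$ in absolute value if corresponding rows of $V$ and $V'$ are within total variation $\tau$. Hence $e_{b,N}\to0$ for each $b$.

Choose $b_N\to\infty$ so slowly that $e_N$, the maximum of $e_{b_N,N}$ over all codes in the ensembles, tends to zero. For every fixed $V$ with $I(P,V)>r^+$, we then have $H(J|V^N,\B)\le Ne_N$ for all large $N$. Put
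\[
\epsilon_N=Ke_N+\frac{1+\max_{\bv{g}\in\G}\Delta_N}{N},\qquad \ell_N^*=N\sqrt{\epsilon_N}.
\]
These quantities do not involve $W$. Moreover, $\epsilon_N\to0$ and $\ell_N^*\ge\sqrt N$.

Now fix $W$ and a code vector with $\bv{g}^+\in\bv{C}_{d1}$. Let $A$ be the largest maximizer of $f_{\bv{r}^+}$, and let $D=\bar A$. By Lemma \ref{LemRegion}, $1\in D$. For nonempty $T\subseteq D$, the set $A\cup T$ is not a maximizer, so (\ref{Increment}) gives
\[
r_T^+<I(\bv{X}_T;Y|\bv{X}_{D\setminus T}).
\]
By Lemma \ref{LemEdmonds}(a), some $\lambda$ has $I(P_k,V_k)>r_k^+$ for all $k\in D$. Theorem \ref{Decouple} then gives $H_{\bv{g}}(J_1|Y^N,\B)\le N\epsilon_N$ for large $N$. Applying Theorem \ref{Finite} with $\ell=\ell_N^*$, we obtain, for all $\bv{g}\in\G$ and large $N$,
\[
P_e^{(N)}(\bv{g})\le|\G|e^{-\sqrt N/2}+2\sqrt{\epsilon_N},
\]
which tends to zero.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Main}(b)]
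Given the codebooks $\B'_k$ of labeled rows, the rest of the receiver's code information is independent of the messages and the output. By (\ref{Subcode}), we may therefore assume that the messages are the row indices.

Let $S$ be the smallest maximizer of $f_{\bv{r}^-}$. By Lemma \ref{LemRegion}, $1\in S$. Put $Z=(Y,\bv{X}_{\bar S})$. For nonempty $T\subseteq S$, the set $S\setminus T$ is not a maximizer, so
\begin{equation}
r_T^->I(\bv{X}_T;Y|\bv{X}_{\bar S})=I(\bv{X}_T;Z).
\label{Resolv}
\end{equation}
These are the inequalities of multiple access resolvability \cite{Steinberg98}.

If $H(X_1|Z)=0$, then (\ref{Resolv}) gives $r_1>H(P_1)$. For any $\epsilon>0$, the codeword of user $1$ lies with probability $1-o(1)$ in a fixed set of at most $e^{N(H(P_1)+\epsilon)}$ sequences. Even a receiver that sees this codeword succeeds with probability at most $o(1)+e^{N(H(P_1)+\epsilon)}/L_1$, which tends to zero for small $\epsilon$. From now on, assume $H(X_1|Z)>0$.

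Let $U$ equal $X_1$ with probability $\delta$ and an erasure symbol otherwise, with erasures independent of everything else. Choose $\delta\in(0,1)$ so small that (\ref{Resolv}) holds with $(Z,U)$ in place of $Z$. Apply Lemma \ref{LemEdmonds}(b) to the channel with output $(Z,U)$, taking $D=S$. We obtain channels $V_k$ with $I(P_k,V_k)<r_k^-$, and hence $\varphi_k(V_k)=I(P_k,V_k)$. By (\ref{Split}), these numbers sum to $I(\bv{X}_S;Z,U)$. Theorem \ref{Decouple} now gives
\begin{equation}
I(\bv{J}_S;Z^N,U^N|\B)\ge NI(\bv{X}_S;Z,U)-o(N).
\label{Saturate}
\end{equation}

Let $Q$ be the single letter law of $(\bv{X},Y,U)$, let $\Hc=(\B,\bv{X}_{\bar S}^N)$, and define
\[
\Lambda=\log\frac{p(Y^N,U^N|\Hc)}{\prod_nQ(Y_n,U_n|\bv{X}_{\bar S,n})}.
\]
Since $\bv{J}_S$ is independent of $\Hc$, the law of large numbers and (\ref{Saturate}) give
\[
\Ex\Lambda=\Ex\sum_n\log\frac{Q(Y_n,U_n|\bv{X}_n)}{Q(Y_n,U_n|\bv{X}_{\bar S,n})}-I(\bv{J}_S;Y^N,U^N|\Hc)\le o(N).
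\]
By (\ref{Change}), the negative part of $\Lambda$ has mean at most one. Hence $\Ex|\Lambda|=o(N)$. Also by (\ref{Change}), with probability tending to one,
\[
p(Y^N|\Hc)\ge e^{-\sqrt N}\prod_nQ(Y_n|\bv{X}_{\bar S,n}).
\]
Taking the ratio of the two probabilities, we get
\begin{align*}
\log p(U^N|Y^N,\Hc)&\le\sum_n\log Q(U_n|Z_n)+o_P(N)\\
&=-N\big[h(\delta)+\delta H(X_1|Z)\big]+o_P(N).
\end{align*}
Given $J_1$ and $\B$, only the erasure pattern in $U^N$ is random, so $\log p(U^N|J_1,Y^N,\Hc)=-Nh(\delta)+o_P(N)$. Since
\[
p(U^N|Y^N,\Hc)\ge p(J_1|Y^N,\Hc)\,p(U^N|J_1,Y^N,\Hc),
\]
it follows that
\[
\log p(J_1|Y^N,\Hc)\le-N\delta H(X_1|Z)+o_P(N).
\]
The conclusion follows from (\ref{Guess}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{Group}]
The decoder in Appendix \ref{ProofFinite} forms one list for each hypothesis in $\G$. Its analysis is unchanged if the hypothesis also specifies the channel. The converse already assumes that $\bv{g}$ is known. This proves the first claim.

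For a subset $S_0$, run one decoder for each $k\in S_0$. For the converse, suppose that the smallest maximizer of $f_{\bv{r}^-}$ is disjoint from $S_0$. After any small decrease of all rates in $S_0$, every maximizer is disjoint from $S_0$. Lemma \ref{LemRegion} then shows that $\bv{g}^-\in\cl\bv{C}_{dS_0}$. Outside this closure, some $k\in S_0$ therefore belongs to every maximizer, and Theorem \ref{Main}(b) applies to that user.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{Sharp} and Corollary \ref{Exact}}
\label{ProofSharp}

\begin{IEEEproof}[Proof of Theorem \ref{Sharp}]
By (\ref{Subcode}), we may assume that the messages are the row indices.

(a) There is a channel $V$ with $I(P,V)>\rho$ and $\varphi(V)<r$. A vanishing error probability would give $\varphi(V)=r$ by Fano's inequality.

(b) There is a channel $V$ with $I(P,V)<\rho$ and $2\epsilon:=I(P,V)-\varphi(V)>0$. Identify its output alphabet with $\mathbb{Z}_b$, and let $H_V\ge2\epsilon$ be its output entropy under $P$. Give user $1$ the alphabet $\mathbb{Z}_b$ and the uniform input distribution. Let $Y$ be the sum modulo $b$ of $X_1$ and the output of $V$ on input $X_2$. Take
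\[
r_1=I(X_1;Y)+\epsilon/2=\log b-H_V+\epsilon/2.
\]
At rates $(r_1,\rho)$, we have $f(\{1,2\})-f(\{2\})=\epsilon/2$ and $f(\{2\})=\rho-I(P,V)>0$. Hence $\Gamma>0$, and the point lies outside $\cl\bv{C}_{d1}$.

Along a subsequence, $\frac1NH(V^N|\B_2)\to H_V-2\epsilon$. Let $\mathcal{A}$ be the set of sequences whose probability as a value of $V^N$, given $\B_2$, is at least $e^{-N(H_V-\epsilon)}$. Then $|\mathcal{A}|\le e^{N(H_V-\epsilon)}$. Along the subsequence, Markov's inequality gives
\[
\Pr\{V^N\in\mathcal{A}\}\ge\frac{\epsilon}{H_V-\epsilon}-o(1).
\]
The receiver looks for a unique codeword of user $1$ in $Y^N-\mathcal{A}$. The probability that some wrong codeword lies in this set is at most $e^{Nr_1}e^{N(H_V-\epsilon)}b^{-N}=e^{-N\epsilon/2}$. The success probability thus stays bounded away from zero along the subsequence.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{Exact}]
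Let $\epsilon>0$ be small. Suppose that $r^-=r$ and $I(P,V)>r$. Erasing the output with a suitable probability gives a channel $V'$ with $I(P,V')=r-\epsilon$. Then $\varphi(V)\ge\varphi(V')=r-\epsilon$. Letting $\epsilon\to0$ shows that $r^+=r$.

Suppose instead that $r^+=r$ and $I(P,V)<r$. Since $r<H(P)$, appending the input to the output with a suitable probability gives a channel $V'$ with $I(P,V')=r+\epsilon$, so that $\varphi(V')=r$. By memorylessness and concavity in the input distribution,
\[
I(J;V'^N|V^N,\B)\le\sum_nI(X_n;V'_n|V_n)\le N\big(r+\epsilon-I(P,V)\big)+o(N).
\]
Hence $\varphi(V)\ge I(P,V)-\epsilon$, which shows that $r^-=r$.

The claims for universal codes now follow from Theorem \ref{Main}, with $L'=\lfloor Le^{-\ell_N^*}\rfloor$. A code that is not universal has $r^-<r<r^+$, and both parts of Theorem \ref{Sharp} apply with $\rho=r$.
\end{IEEEproof}

An i.i.d. code has $r^+=r$ by Shannon's random coding theorem. If $0<r<H(P)$, the argument above gives $\varphi(V)=\min\{r,I(P,V)\}$. This identity is trivial if $r=0$ or $H(P)=0$. For $r\ge H(P)>0$, it follows by applying the right inequality of (\ref{Subcode}) to i.i.d. subcodes with rates increasing to $H(P)$. Thus i.i.d. codes have $r^-=r$ at every rate.

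\subsection{Proof of Theorem \ref{Joint}}
\label{ProofJoint}
The following lemma adds just enough side information to make all users decodable.

\begin{lemma}\label{LemUpgrade}
Let $X_1,\dots,X_K$ be independent, let $Z$ be a finite random variable, and let $0\le\rho_k<H(X_k)$. Put $f^Z(S)=\rho_S-I(\bv{X}_S;Z|\bv{X}_{\bar S})$. There is a finite random variable $U$, jointly distributed with $(\bv{X},Z)$, such that
\[
\max_Sf^{(Z,U)}(S)=0\qquad\text{and}\qquad I(\bv{X};U|Z)=\max_Sf^Z(S).
\]
\end{lemma}

\begin{IEEEproof}
Let $A$ be the smallest maximizer of $f^Z$. If $A$ is empty, take $U$ constant. Otherwise, the functional representation lemma \cite[Appendix B]{ElGamal11} provides a finite random variable $G$, independent of $(Z,\bv{X}_{\bar A})$, such that $\bv{X}_A$ is a function of $(G,Z,\bv{X}_{\bar A})$. Let $G_t$ equal $G$ with probability $t$ and an erasure symbol otherwise, with independent erasure. Then
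\[
f^{(Z,G_t)}(S)=f^Z(S)-t\,d(S),\qquad d(S)=I(\bv{X}_S;G|Z,\bv{X}_{\bar S}).
\]
For every $S\supseteq A$, the two properties of $G$ give $d(S)=H(\bv{X}_A|Z,\bv{X}_{\bar A})=d(A)$. In particular, $I(\bv{X};G_t|Z)=t\,d(A)$.

At $t=0$, every $S\not\supseteq A$ has a strictly smaller value than $A$. At $t=1$, the value of $A$ is $\rho_A-H(\bv{X}_A)<0$, which is below the value of the empty set. Take the first $t$ at which some $S\not\supseteq A$ has the same value as $A$. At this $t$, the set $A$ is still a maximizer, and the maximum has decreased by exactly $I(\bv{X};G_t|Z)$. The smallest maximizer is now contained in $A\cap S$, a proper subset of $A$.

Repeat the construction with $(Z,G_t)$ in place of $Z$. After at most $K$ rounds, the empty set is a maximizer. Let $U$ collect the added variables. The chain rule gives the stated value of $I(\bv{X};U|Z)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{Joint}]
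All probabilities $p$ in this proof are conditioned on $\B$, and $Q$ denotes single letter laws. By (i), the law of large numbers applies. For any $S$, Bayes' rule gives
\[
p(\bv{J}|Y^N)\le p(\bv{J}_S|Y^N,\bv{J}_{\bar S})=\frac{\prod_nW(Y_n|\bv{X}_n)}{p(Y^N|\bv{J}_{\bar S})\prod_{k\in S}L_k}.
\]
Use (\ref{Change}) to compare $p(Y^N|\bv{J}_{\bar S})$ with $\prod_nQ(Y_n|\bv{X}_{\bar S,n})$. Choosing the best $S\ni1$, we obtain
\begin{equation}
\log p(\bv{J}|Y^N)\le-N\max_{S\ni1}f_{\bv{r}}(S)+o_P(N).
\label{AllUpper}
\end{equation}

Let $\rho_k=r_k+\kappa_k+\epsilon$, with $\epsilon>0$ so small that $\rho_k<H(P_k)$ for all $k$. Apply Lemma \ref{LemUpgrade} to $Z=(Y,X_1)$. For $T\not\ni1$, we have $f^Z(T)=f_{\bv{\rho}}(T)$ and $f^Z(T\cup\{1\})=f_{\bv{\rho}}(T)+\rho_1-H(P_1)$. Hence
\begin{equation}
I(\bv{X};U|Z)=\max_{T\not\ni1}f_{\bv{\rho}}(T)\le\max_{T\not\ni1}f_{\bv{r}}(T)+\sum_{k\ge2}\kappa_k+K\epsilon.
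\label{Cost}
\end{equation}

Generate $U^N$ from $(\bv{X}^N,Z^N)$ memorylessly according to $Q(u|\bv{x},z)$. For the channel with output $(Z,U)$, the lemma shows that $(\bv{r}+\bv{\kappa},\bv{P})\in\bv{C}_d$. By (ii) and Markov's inequality, $\log p(\bv{J}|Z^N,U^N)=o_P(N)$. Bayes' rule gives
\[
p(\bv{J}|Z^N)=p(\bv{J}|Z^N,U^N)\,\frac{p(U^N|Z^N)}{\prod_nQ(U_n|\bv{X}_n,Z_n)}.
\]
Using (\ref{Change}) to compare $p(U^N|Z^N)$ with $\prod_nQ(U_n|Z_n)$, we get
\begin{equation}
\log p(\bv{J}|Z^N)\ge-NI(\bv{X};U|Z)+o_P(N).
\label{RestLower}
\end{equation}
Since $J_1$ determines $X_1^N$, we have $p(\bv{J}|Y^N,J_1)\ge p(\bv{J}|Z^N)$. Combining (\ref{AllUpper})--(\ref{RestLower}) yields
\[
\log p(J_1|Y^N)=\log\frac{p(\bv{J}|Y^N)}{p(\bv{J}|Y^N,J_1)}\le-N\Big(\Gamma(\bv{r},\bv{P})-\sum_{k\ge2}\kappa_k-K\epsilon\Big)+o_P(N).
\]
By (\ref{Gain}), the expression in parentheses is positive for small $\epsilon$. The first conclusion follows from (\ref{Guess}).

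It remains to derive (i) when $\bv{\kappa}=\bv{0}$ and all rates are positive. Consider the channel that reveals each $X_k$ independently with probability $t_k=(r_k+\epsilon)/H(P_k)<1$ and erases it otherwise. On this channel, $(\bv{r},\bv{P})\in\bv{C}_d$. Let $\hat P$ be the joint type of the inputs, with marginals $\hat P_k$. Its entropy as a random variable is $O(\log N)$. Conditioning on it, and using (ii) and concavity, we get
\[
\sum_kr_k-o(1)\le\tfrac1NI(\bv{X}^N;Y^N)\le\Ex\,I_{\hat P}(\bv{X};Y)+o(1).
\]
The quantity $I_{\hat P}(\bv{X};Y)$ is the average of $H_{\hat P}(\bv{X}_T)$ over the revealed set $T$. Apply subadditivity to every proper subset $T$, and keep the exact value for the full set. This gives
\[
I_{\hat P}(\bv{X};Y)\le\sum_kt_kH(\hat P_k)-\Big(\prod_kt_k\Big)D_{\mathrm{KL}}\Big(\hat P\,\Big\|\prod_k\hat P_k\Big).
\]
Since $\hat P_k\to P_k$ in probability,
\[
\limsup_{N\to\infty}\Ex\,D_{\mathrm{KL}}\Big(\hat P\,\Big\|\prod_k\hat P_k\Big)\le K\epsilon\prod_k\frac{H(P_k)}{r_k}.
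\]
Letting $\epsilon\to0$ and using Pinsker's inequality proves (i). Finally, by Lemma \ref{LemRegion}, condition (\ref{Gain}) holds outside $\cl\bv{C}_{d1}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{Decouple}}
\label{ProofDecouple}

\begin{IEEEproof}
Fix $s$ and put $n_0=N-2s$. Let $E_{k,n}$ be column $n$ of $\B_k$, so that $X_{k,n}$ is a function of $(J_k,E_{k,n})$. The subscript $-k$ denotes all users other than $k$. At each time $n$, generate $Y_n$ and $\bv{V}_n=(V_{k,n})_{k\in D}$ from the inputs, using independent noise for all channels and times. For $0\le t\le n_0$ and $0\le m\le s$, define
\[
H_{m,t}=H\big(\bv{J}_D\,\big|\,\bv{E}_1^{n_0+m},\,Y_1^t,\,\bv{V}_{t+1}^{n_0},\,\bv{X}_{n_0+1}^{n_0+m}\big).
\]
The inputs at one time have entropy at most $\log q$, and the users are independent. Therefore
\begin{align}
H(\bv{J}_D|Y^N,\B)&\le H_{m,n_0}+s\log q,\label{End1}\\
H_{m,0}\le H(\bv{J}_D|\bv{E}_1^{n_0},\bv{V}_1^{n_0})=H(\bv{J}_D|\B,\bv{V}_1^{n_0})&\le\sum_{k\in D}H(J_k|V_k^N,\B_k)+2s\log q.\label{End2}
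\end{align}

Fix $1\le t\le n_0$. Let $\F_m$ consist of the conditioning variables of $H_{m,t}$ other than $\bv{E}_t$ and $Y_t$. For $n>n_0+m$, exchange columns $t$ and $n$ in the codebooks of all users other than $k$. This preserves the joint law of the codebooks and row indices, and it does not affect $(\F_m,E_{k,t},X_{k,t})$. Hence
\begin{equation}
(\F_m,E_{k,t},X_{k,t},\bv{E}_{-k,t},\bv{X}_{-k,t})\overset{d}{=}(\F_m,E_{k,t},X_{k,t},\bv{E}_{-k,n},\bv{X}_{-k,n}).
\label{Swap}
\end{equation}

{\it Step I: Pinning.} For $0\le m<s$, let
\[
c_{k,m}=I(X_{k,t};\bv{E}_{-k,t},\bv{X}_{-k,t}\,|\,E_{k,t},\F_m).
\]
Apply (\ref{Swap}) with $n=n_0+m+1$. Since $\F_{m+1}=(\F_m,\bv{E}_n,\bv{X}_n)$,
\[
c_{k,m}\le H(X_{k,t}|E_{k,t},\F_m)-H(X_{k,t}|E_{k,t},\F_{m+1}).
\]
The right side telescopes, so
\begin{equation}
\sum_{m=0}^{s-1}\sum_{k\in D}c_{k,m}\le\log q.
\label{Pin}
\end{equation}

{\it Step II: Replacing the other inputs.} Let $\hat P_s$ be the joint type of the inputs at the last $s$ times. Given the full joint type, these inputs are a sample without replacement. A letter of frequency $\pi$ has a sample frequency with mean $\pi$ and variance at most $\pi/s$. By the Cauchy--Schwarz inequality, the expected total variation distance between $\hat P_s$ and $\prod_jP_j$ is at most $\tau=\eta+\frac12\sqrt{q/s}$.

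Average (\ref{Swap}) over the last $s$ values of $n$. It follows that the conditional law of $\bv{X}_{-k,t}$, given $(\F_m,E_{k,t},X_{k,t})$, is the conditional expectation of the corresponding marginal of $\hat P_s$. By convexity, replacing $\bv{X}_{-k,t}$ with an independent sample from $\prod_{j\ne k}P_j$ changes the joint law of these variables by at most $\tau$ in total variation. Applying $W$ does not increase this distance. Use (\ref{Cont}) for each $\sigma$ and average over $\lambda$ to obtain
\begin{equation}
\sum_\sigma\lambda(\sigma)H(X_{k,t}|Y_t,\bv{X}_{\sigma(k),t},E_{k,t},\F_m)\le H(X_{k,t}|V_{k,t},E_{k,t},\F_m)+\omega(\tau).
\label{Replace}
\end{equation}

{\it Step III: Comparing one channel use.} In this step, we omit the time index $t$ from the random variables. We have
\begin{equation}
H_{m,t}-H_{m,t-1}=I(\bv{J}_D;\bv{V}|\bv{E},\F_m)-I(\bv{J}_D;Y|\bv{E},\F_m).
\label{Step}
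\end{equation}
The channels $V_k$ act separately, so subadditivity of entropy gives
\begin{equation}
I(\bv{J}_D;\bv{V}|\bv{E},\F_m)=H(\bv{V}|\bv{E},\F_m)-\sum_{k\in D}H(V_k|X_k)\le\sum_{k\in D}I(X_k;V_k|E_k,\F_m).
\label{StepV}
\end{equation}
On the other hand, $\bv{X}_D$ is a function of $(\bv{J}_D,\bv{E})$. For each ordering $\sigma$, the chain rule gives
\begin{align*}
I(\bv{J}_D;Y|\bv{E},\F_m)&\ge\sum_{k\in D}\big[H(X_k|\bv{X}_{\sigma(k)},\bv{E},\F_m)-H(X_k|Y,\bv{X}_{\sigma(k)},\bv{E},\F_m)\big]\\
&\ge\sum_{k\in D}\big[H(X_k|E_k,\F_m)-c_{k,m}-H(X_k|Y,\bv{X}_{\sigma(k)},E_k,\F_m)\big].
\end{align*}
In the second line, we conditioned the first entropy on all of $\bv{X}_{-k}$ and removed $\bv{E}_{-k}$ from the second. Average over $\sigma$ and use (\ref{Replace}). Together with (\ref{Step}) and (\ref{StepV}), this yields
\begin{equation}
H_{m,t}-H_{m,t-1}\le\sum_{k\in D}c_{k,m}+K\omega(\tau).
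\label{StepFinal}
\end{equation}

Finally, average (\ref{StepFinal}) over $m=0,\dots,s-1$, apply (\ref{Pin}), and sum over $t$. We get
\[
\frac1s\sum_{m=0}^{s-1}(H_{m,n_0}-H_{m,0})\le\frac Ns\log q+KN\omega(\tau).
\]
Combining this with (\ref{End1}) and (\ref{End2}) proves the theorem.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{Finite}}
\label{ProofFinite}

\begin{IEEEproof}
For each hypothesis $\tilde{\bv{g}}\in\G$, the receiver computes the posterior distribution of the row index of user $1$, given $Y^N$ and the codebooks. It assumes that $\tilde{\bv{g}}$ is used with independent uniform row indices, and it ignores the labelings. It lists the rows with posterior probability at least $e^{-\ell/2}$. The list is empty if $Y^N$ is impossible under the hypothesis. Each list has at most $e^{\ell/2}$ entries.

A listed row produces the candidate $(w,\tilde g_1)$ if the labeling of $\tilde g_1$ assigns it to message $w$. If all lists together produce exactly one distinct candidate, the receiver outputs it. Otherwise it reports collision.

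Fix the actual pair $(\bv{w},\bv{g})$. The transmitted row indices $\bv{J}$ are uniform, mutually independent, and independent of the codebooks. The output depends on the labelings only through $\bv{J}$. Condition on $\bv{J}$, the codebooks and $Y^N$, which fixes all lists. A listed row of a code other than $g_1$ is labeled with probability $L'/L\le e^{-\ell}$. A listed row of $g_1$ is labeled by a message other than $w_1$ with probability at most $(L'-1)/(L-1)\le e^{-\ell}$. A false candidate therefore occurs with probability at most $|\G|e^{-\ell/2}$.

In the absence of a false candidate, the output is either $(w_1,g_1)$ or a collision report. It is $(w_1,g_1)$ whenever $J_1$ is in the list of $\bv{g}$. By Markov's inequality,
\[
\Pr\{-\log p(J_1|Y^N,\B)>\ell/2\}\le\frac2\ell H_{\bv{g}}(J_1|Y^N,\B).
\]
This proves (\ref{FiniteEq}).
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Luo12}
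J. Luo and A. Ephremides, ``A New Approach to Random Access: Reliable Communication and Reliable Collision Detection,'' \emph{IEEE Trans. on Inform. Theory}, Vol. 58, 2012.

\bibitem{Wang12}
Z. Wang and J. Luo, ``Error Performance of Channel Coding in Random Access Communication,'' \emph{IEEE Trans. on Inform. Theory}, Vol. 58, 2012.

\bibitem{Luo15}
J. Luo, ``A Generalized Channel Coding Theory for Distributed Communication,'' \emph{IEEE Trans. on Commun.}, Vol. 63, 2015.

\bibitem{Tang18}
Y. Tang, F. Heydaryan, and J. Luo, ``Distributed Capacity of A Multiple Access Channel,'' arXiv:1805.02558, 2018.

\bibitem{Motahari11}
A. S. Motahari and A. K. Khandani, ``To Decode the Interference or To Consider it as Noise,'' arXiv:0711.3176.

\bibitem{Baccelli11}
F. Baccelli, A. El Gamal, and D. Tse, ``Interference Networks with Point-to-Point Codes,'' arXiv:1102.2868.

\bibitem{Bandemer15}
B. Bandemer, A. El Gamal, and Y.-H. Kim, ``Optimal Achievable Rates for Interference Networks with Random Codes,'' arXiv:1210.4596.

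\bibitem{Farkas15}
L. Farkas and T. K\'oi, ``Random Access and Source-Channel Coding Error Exponents for Multiple Access Channels,'' arXiv:1301.6412.

\bibitem{Huleihel17}
W. Huleihel and N. Merhav, ``Random Coding Error Exponents for the Two-User Interference Channel,'' arXiv:1503.02389.

\bibitem{Bennatan14}
A. Bennatan, S. Shamai, and A. R. Calderbank, ``Soft-Decoding-Based Strategies for Relay and Interference Channels: Analysis and Achievable Rates Using LDPC Codes,'' arXiv:1008.1766.

\bibitem{Ping06}
L. Ping, L. Liu, K. Wu, and W. K. Leung, ``Interleave-Division Multiple-Access,'' \emph{IEEE Trans. on Wireless Commun.}, Vol. 5, 2006.

\bibitem{Wang19}
X. Wang, C. Liang, L. Ping, and S. ten Brink, ``Achievable Rate Region for Iterative Multi-User Detection via Low-cost Gaussian Approximation,'' arXiv:1907.11518.

\bibitem{Abdelhadi25}
D. Abdelhadi, C. Sandon, E. Abbe, and R. Urbanke, ``Reed-Muller Codes for Quantum Pauli and Multiple Access Channels,'' arXiv:2506.08651.

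\bibitem{Zhu19}
J. Zhu, S. H. Lim, and M. Gastpar, ``Communication Versus Computation: Duality for Multiple-Access Channels and Source Coding,'' \emph{IEEE Trans. on Inform. Theory}, Vol. 65, 2019.

\bibitem{Reeves24}
G. Reeves and H. D. Pfister, ``Reed--Muller Codes on BMS Channels Achieve Vanishing Bit-Error Probability for All Rates Below Capacity,'' \emph{IEEE Trans. on Inform. Theory}, Vol. 70, 2024.

\bibitem{Montanari08}
A. Montanari, ``Estimating Random Variables from Random Sparse Observations,'' \emph{European Trans. on Telecommun.}, Vol. 19, 2008.

\bibitem{Coja18}
A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborov\'a, ``Information-Theoretic Thresholds from the Cavity Method,'' \emph{Advances in Mathematics}, Vol. 333, 2018.

\bibitem{Barbier19}
J. Barbier and N. Macris, ``The Adaptive Interpolation Method: A Simple Scheme to Prove Replica Formulas in Bayesian Inference,'' \emph{Probability Theory and Related Fields}, Vol. 174, 2019.

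\bibitem{Langberg04}
M. Langberg, ``Private Codes or Succinct Random Codes That Are (Almost) Perfect,'' in \emph{Proc. IEEE FOCS}, 2004.

\bibitem{Edmonds70}
J. Edmonds, ``Submodular Functions, Matroids, and Certain Polyhedra,'' in \emph{Combinatorial Structures and Their Applications}, Gordon and Breach, 1970.

\bibitem{Fujishige05}
S. Fujishige, \emph{Submodular Functions and Optimization}, 2nd ed., Elsevier, 2005.

\bibitem{Steinberg98}
Y. Steinberg, ``Resolvability Theory for the Multiple-Access Channel,'' \emph{IEEE Trans. on Inform. Theory}, Vol. 44, 1998.

\bibitem{ElGamal11}
A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}, Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
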